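# One-dimensional self-organizing maps: length of topological defects and critical widths of the Gaussian neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a topological defect can be in a stationary state of a Kohonen chain with $N$ neurons, scalar inputs, pairwise distinct weights and neighborhood function $\exp(-(r-s)^2/\sigma^2)$. For $\sigma^2\ge N$ and every input density, we prove that each maximal monotone segment of the chain, unless it joins the two extreme weights, has length at least $\sigma\sqrt{\tfrac12\ln(\sigma^2/N)}-C\sigma$, with $C$ an absolute constant. When the chain has room for such a segment, attracting states of suitable smooth densities attain this bound up to $O(\sigma)$. We also determine the whole sequence of critical widths. For fixed $k$ and $N\to\infty$, the largest width at which some density admits a stationary state with at least $k$ folds is asymptotic to $\sqrt2\,N/(k\sqrt{\ln N})$. The exchange of two end neurons, which perturbation theory predicts to be the first metastable state, cannot be stationary for any density unless $\sigma=O(\sqrt N)$.

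## 1 Introduction

The self-organizing feature map (Kohonen 1982) represents data by the weights of an array of neurons, in such a way that neighboring neurons receive similar weights. For a chain with scalar inputs, the goal is a monotone sequence of weights. With a constant learning step this goal is reached almost surely under broad conditions (Cottrell and Fort 1987; Erwin et al. 1992b; Flanagan 1996). For log-concave inputs, convergence after ordering is also well understood (Benaïm et al. 1998). Less is known about the disordered stationary states which may be met on the way. They are known to occur (see the survey of Cottrell et al. 1998), and the absence of attracting ones is what Fort and Pagès (1996) call weak organization.

The closest earlier work is that of Erwin, Obermayer and Schulten (1992a). They described the stationary states for uniform input and nearly constant, or "compressed", neighborhood functions. As a compressed Gaussian is narrowed, metastable states appear in a sequence of increasing disorder. The first, their class B, has two neurons exchanged at an end of the chain. It appears at the width $\sigma_c$ given by their Eq. (20), $1+H(N-1)=H(N-2)+H(1)$. For large $N$ this gives $\exp(N^2/\sigma_c^2)\sim2N$, so $\sigma_c\sim N/\sqrt{\ln N}$. On numerical evidence they carried this picture over to the uncompressed Gaussian, which is the one used in practice.

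Here we ask which defects the uncompressed Gaussian can sustain when nothing is assumed about the input density. Section 2 fixes the notation. In Sect. 3 we show that defects have a minimal length, and we determine it. In Sect. 4 we find the width at which $k$ folds first become possible, and give an explicit width above which no density admits a metastable state. The proofs are in the appendices.

Two older ideas underlie the argument. A stationary map is a kernel smoothing of its own cell centroids (Mulier and Cherkassky 1995; see Cheng 1997 for ordering under this smoothing). Moreover, Gaussian smoothing cannot create sign changes (Karlin 1968), a fact which Silverman (1981) used to define critical bandwidths in density estimation. A stationary map cannot lose sign changes either, and we exploit this case of equality.

## 2 The Gaussian chain

Neurons $s=1,\dots,N$ carry weights $w_s\in[0,1]$, which we always take to be pairwise distinct. A pattern $v$ is drawn from a density $P$ on $[0,1]$, the neuron $r$ with the nearest weight wins, and each $w_s$ changes by $\epsilon h(r,s)(v-w_s)$. Here
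$$h(r,s)=H(|r-s|),\qquad H(d)=e^{-d^2/\sigma^2},\qquad \theta=2/\sigma^2 .$$

Let $p_r$ be the probability of the Voronoi cell of neuron $r$, and let $c_r$ be its centroid. If $p_r=0$, put $c_r=w_r$. The mean change of $w_s$ is $\epsilon V_s$, where
$$V_s=\sum_r h(r,s)\,p_r\,(c_r-w_s).$$
A state is *stationary* if all $V_s$ vanish. Equivalently, $w_s=W(s)$ for all neurons, where for real $s$
$$W(s)=\frac1{B(s)}\sum_r h(r,s)p_rc_r,\qquad B(s)=\sum_r h(r,s)p_r. \tag{1}$$
A stationary state is *metastable* if it is not monotone. It is *attracting* if it is asymptotically stable for $\dot w=V(w)$. The problem is invariant under reversal of the chain and under the reflection $v\mapsto1-v$.

The local maxima and minima of the sequence $w$, including the two end neurons, divide the chain into monotone *segments*. The *length* of a segment is the difference of its end indices. An interior local extremum is a *fold*. A segment is a *defect* unless its ends carry the smallest and the largest weight. Thus an ordered state has no defect, and a state with $k$ folds has at least $k$ defects.

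## 3 Length of defects

For $\sigma^2\ge N$ define
$$\ell_0=\sigma\sqrt{\tfrac12\ln(\sigma^2/N)},\qquad\text{so that}\qquad H(\ell_0)^2=N/\sigma^2. \tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\sigma^2\ge N$, then for every input density, every defect of every stationary state has length at least $\ell_0-C\sigma$.*

The proof, given in Appendices A and B, compares two estimates. Consider a defect of length $\ell$ whose end weights differ by $\delta$. Its two ends pull on each other, and each can resist only if its centroid is displaced outward by about $H(\ell)^2\delta$. No other weight may lie in the intervals so created. But the chain must leave the range of the defect somewhere, and it does so with a step of at most about $\delta N/\sigma^2$.

**Theorem 2.** *Let $\sigma^2\ge N$, and let $x$ be an integer with $\ell_0+2\sigma\le x\le N-1-\sigma$. Then some smooth positive density has an attracting stationary state with exactly one fold and a defect of length $x$.*

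The construction, in Appendix C, uses three clusters of data. Together with Theorem 1 it also locates class B.

**Corollary 1.** *There is an absolute constant $C'$ such that, for $N\ge3$ and $\sigma\ge C'\sqrt N$, no density has a stationary state with $w_2<w_1<w_3<\dots<w_N$. For large $N$ and $\sigma^2\le N/(2\ln N)$, some density has an attracting one.*

The first assertion holds because this configuration has a defect of length one. The second is checked in Appendix C. For long chains, therefore, class B does not appear near $\sigma_c$, either for uniform input or for any other.

## 4 Critical widths

### 4.1 Number of folds

Let $K(N,\sigma)$ be the largest number of folds in a stationary state, over all densities. Theorem 1 gives
$$K(N,\sigma)\le\frac{N-1}{\ell_0-C\sigma} \tag{3}$$
whenever the denominator is positive. Conversely, defects can be placed end to end along the whole chain.

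**Theorem 3.** *There is an absolute constant $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$, and put*
$$\ell=\Big\lceil\sigma\big(\sqrt{\tfrac12\ln\sigma}+1\big)\Big\rceil,\qquad k=\Big\lfloor\frac{N-1-\sigma}{\ell}\Big\rfloor .$$
*If $k\ge1$, some smooth positive density has an attracting stationary state with at least $k$ folds.*

The proof is in Appendix C. For $\sigma=N^{1-o(1)}$, both $\ell$ and $\ell_0-C\sigma$ are asymptotic to $\sigma\sqrt{\tfrac12\ln N}$. Both increase with $\sigma$ where they are positive. Hence (3) and Theorem 3 give the following.

**Corollary 2.** *For fixed $k\ge1$ and $N\to\infty$,*
$$\sigma_k:=\sup\{\sigma:K(N,\sigma)\ge k\}\sim\frac{\sqrt2\,N}{k\sqrt{\ln N}} .$$
*If $\sigma=N^{1-o(1)}$ and $\sigma=o(N/\sqrt{\ln N})$, then $K(N,\sigma)\sim\sqrt2\,N/(\sigma\sqrt{\ln N})$.*

In particular, $\sigma_1\sim\sqrt2\,\sigma_c$ and $\sigma_2\sim\sigma_c/\sqrt2$. At the width $\sigma_c$, a long chain already has metastable states for some densities. Each of them has a single fold, and its defect occupies at least a fraction $1/\sqrt2-o(1)$ of the chain.

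### 4.2 The first threshold

For $k=1$ the constants can be made explicit, as shown in Appendix D.

**Theorem 4.**

1. *If $N\ge9$ and $\sigma^2\ge2(N-1)^2/\ln(2N-4)$, then every stationary state of every density is ordered.*
2. *If $N\ge25$ and $\sigma^2\le2(N-1)^2/(\ln N+7)$, then some smooth positive density has an attracting metastable state.*

For example, a chain of 100 neurons with $\sigma\ge61$ has no metastable state for any density.

## 5 Summary and discussion

Once $\sigma$ is much larger than $\sqrt N$, a Gaussian chain cannot hold a short defect, whatever the input density. The shortest possible defect is longer than $\sigma$ by a factor of about $\sqrt{\tfrac12\ln(\sigma^2/N)}$. As the width is lowered from order $N$, one more fold becomes possible each time another defect of this length fits into the chain. The critical widths therefore form, asymptotically, a harmonic sequence. The compressed Gaussian behaves in the opposite way, since its shortest defect appears first.

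These results concern stationary states and do not bound ordering times. The densities we construct depend on $N$ and $\sigma$ and are strongly clustered, so a particular density may admit fewer folds. For $\sigma=N^\gamma$ with $\frac12<\gamma<1$, the minimal length is determined asymptotically, but $K(N,\sigma)$ only up to a factor depending on $\gamma$.

## Appendix A: two lemmas on sums of Gaussians

Below, $c$ and $C$ denote positive absolute constants which may change from line to line. We put $\alpha=\theta N=2N/\sigma^2$. A *Gaussian sum* is a nonzero finite combination $F(s)=\sum_r a_rh(r,s)$ with real centers $r\in[1,N]$. Its coefficients are read in the order of the centers.

The first lemma is Descartes' rule of signs (see Karlin 1968), together with its case of equality.

**Lemma 1.** *If the coefficients of $F$ have at most $n$ sign changes, then $F$ has at most $n$ real zeros, counted with multiplicity. If it has $n$ zeros $s_1,\dots,s_n$, then*
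$$F(s)=\pm e^{-s^2/\sigma^2}\,\Psi(s)\prod_i(s-s_i),$$
*where $\Psi>0$, $\ \theta\le(\ln\Psi)'\le\theta N$ and $0\le(\ln\Psi)''\le\alpha^2/4$.*

*Proof.* Write $e^{s^2/\sigma^2}F(s)=\int e^{us}d\mu(u)$, with $\mu$ a signed measure on $I=[\theta,\theta N]$. The interval $I$ splits into $n+1$ consecutive pieces, on each of which $\mu$ has one sign.

Suppose $F(s_1)=0$, and put $M(u)=\int_{[\theta,u]}e^{vs_1}d\mu(v)$. Integration by parts gives
$$\int e^{us}d\mu(u)=-(s-s_1)\int_Ie^{us}\,e^{-us_1}M(u)\,du .$$
The function $M$ starts from zero, ends at zero, and is monotone on each piece. It keeps its sign on the first and last pieces, and changes sign at most once on each of the others. So the new measure has at most $n-1$ sign changes.

After $n$ such divisions we obtain, up to sign, the transform $\Psi$ of a positive measure on $I$, which has no zeros. The first two derivatives of $\ln\Psi$ are the mean and the variance of a probability measure on $I$. ∎

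**Lemma 2.** *There is an absolute constant $C_1\ge2$ with the following property. Let $D\ge C_1\sigma$, and let $S\subset[1,N]$ have at most five points in any interval of length $D$. For $y\in S$, let $\varphi$ be the Gaussian sum with centers $S$ which equals $1$ at $y$ and $0$ on the rest of $S$. Put*
$$R(s)=\prod\frac{s-s_i}{y-s_i},\qquad A=\prod\Big(1+\frac{\sigma}{|y-s_i|}\Big),$$
*where the products run over the at most 20 points $s_i\in S\setminus\{y\}$ within distance $2D$ of $y$. Then the coefficient of $h(y,\cdot)$ in $\varphi$ lies in $(0,CA^2]$, and*
$$|\varphi(s)|\ge h(y,s)\,|R(s)|\,e^{-C|s-y|/\sigma}\qquad\text{for }|s-y|\le D, \tag{4}$$
$$|\varphi(s)|\le C\,|R(s)|\qquad\text{for }|s-y|\le\sigma. \tag{5}$$

*Proof.* The strictly positive definite kernel $h$ is the reproducing kernel of the space of functions $f(s)=h(y,s)g(s-y)$, with $g$ entire and
$$\|f\|^2=\frac\theta\pi\int_{\mathbb C}|g(\zeta)|^2e^{-\theta|\zeta|^2}\,d^2\zeta<\infty$$
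(Bargmann 1961). By the reproducing property, $|\varphi(s)|\le\|\varphi\|$, the coefficient in question equals $\|\varphi\|^2$, and $\varphi$ has the least norm among all functions with the same values on $S$.

Call $s_i$ *far* if $|s_i-y|>2D$. One function with the required values is
$$f(s)=h(y,s)R(s)\prod_{\text{far}}\cos\big(\omega_i(s-y)\big),\qquad\omega_i=\frac{\pi}{2|s_i-y|}.$$
If $C_1$ is large, then $\sum\omega_i^2\le C/D^2\le\theta/2$. Also $|\cos\omega\zeta|^2\le e^{\omega^2|\zeta|^2}$ and $|R(y+\zeta)|\le A(1+|\zeta|/\sigma)^{20}$. Hence $\|\varphi\|\le\|f\|\le CA$.

The sum $\varphi$ has $|S|$ terms and $|S|-1$ zeros, so Lemma 1 factors it. Thus $\Phi=\varphi/(h(y,\cdot)R)$ is positive on $|s-y|\le D$, with $\Phi(y)=1$, and on this interval
$$(\ln\Phi)''\ge-\sum_{\text{far}}(s-s_i)^{-2}\ge-C/D^2 .$$

On each side of $y$, choose $s'$ with $\sigma\le|s'-y|\le2\sigma$ at distance at least $\sigma/12$ from $S$. Then $\sigma+|y-s_i|\le37|s'-s_i|$ for all $i$. Hence $|R(s')|\ge cA$ and $\Phi(s')\le C$.

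The convex function $\ln\Phi(s)+C(s-y)^2/D^2$ vanishes at $y$ and is bounded above by a constant at both points $s'$. It is therefore bounded above between them, and it is at least $-C|s-y|/\sigma$ on $|s-y|\le D$. This gives (5) and (4). ∎

## Appendix B: proof that defects are long

Put $D=\ell_0-C_2\sigma$, where $C_2$ is a large absolute constant. None of the constants in the estimates below depends on $C_2$. We may assume $D\ge C_1\sigma$, since otherwise Theorem 1 is trivial. By (2), taking $C_2$ large makes $\alpha$ as small, and $\sigma$ as large, as we need. We shall use twice the following consequence of (2):
$$H(d)^2e^{-Cd/\sigma}\le C\alpha\quad\Longrightarrow\quad d\ge\ell_0-C'\sigma. \tag{6}$$

**Step 1: two factorizations at a local maximum.** Let $j$ be a local maximum. Call a link $(s,s+1)$ a *crossing* if exactly one of its two weights exceeds $w_j$. Let $n$ be the number of crossings. None of them involves $j$. Put
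$$e_j=p_j(c_j-w_j),\qquad F(s)=\sum_{r\ne j}h(r,s)\,p_r\,(c_r-w_j).$$
The coefficient at $r$ is zero or has the sign of $w_r-w_j$, so there are at most $n$ sign changes.

Stationarity gives $F(j)=-e_j$. At any other neuron it gives
$$F(s)=B(s)\Big[w_s-\Big(w_j+\frac{h(j,s)p_j}{B(s)}(c_j-w_j)\Big)\Big]. \tag{7}$$
The number in round brackets lies between $w_j$ and $c_j$, hence in the cell of $j$. So $F(s)$ has the sign of $w_s-w_j$, and $F$ vanishes inside every crossing. By Lemma 1 these zeros are simple and there are no others. Call their set $S$. It follows that $F(j)<0$, so $e_j>0$.

If $j$ is not the global maximum, let $g$ be the distance from $w_j$ to the next larger weight, and put $t=w_j+g/2$. Then $c_j\le t$. The Gaussian sum $B(s)(W(s)-t)$ also has at most $n$ sign changes, and it has a zero $s_i'$ in each crossing. Applying Lemma 1 to it and to $B$ gives
$$W(s)-t=\pm e^{\psi(s)}\prod_i(s-s_i'),\qquad|\psi'|\le\theta(N-1),\quad\psi''\le\alpha^2/4. \tag{8}$$
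This step holds for every $\sigma>0$.

**Step 2: no neuron within distance $D$ of a local maximum has a larger weight.** We treat the local maxima in order of decreasing weight. The claim is trivial for the first.

Let $j$ be a later one. By induction, the higher local maxima are more than $D$ apart. Any five consecutive crossings enclose two runs of weights above $w_j$, and each run contains a higher local maximum. So an interval of length $D$ contains at most four points of $S$, and at most four of the $s_i'$.

Suppose the claim fails for $j$. The point $y\in S$ nearest to $j$ is then at a distance $d\in(1,D)$. We may assume $y>j$.

We first show that $d\ge1/(2\alpha)$. Otherwise some $s_i'$ lies within $d+2<1/\alpha$ of every point of $[j-1,j+1]$. If $j>1$, then (8) makes $\ln|W-t|$ concave on this interval. If $j=1$, all zeros lie to the right, and (8) makes $\ln|W-t|$ decreasing on $[1,2]$. Both conclusions are impossible, because $|W-t|$ is smaller at $j$ than at its neighbors.

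Let $q=\lceil y\rceil$, so that $w_q\ge w_j+g$. By (7),
$$F(q)\ge B(q)\,g/2\ge h(j,q)\,p_j\,g/2\ge H(d+1)\,|F(j)|. \tag{9}$$

To get a bound in the other direction, take $\varphi$ from Lemma 2 for the set $S$ and the point $y$. The centers of $\varphi$ lie one in each crossing, that is, on the boundaries between the sign blocks of the coefficients of $F$. So for every real $\gamma$, the sum $F-\gamma\varphi$ still has at most $n$ sign changes. It vanishes at the $n-1$ points of $S\setminus\{y\}$, and therefore at no more than one other point.

Consequently $F/\varphi$ is injective, hence monotone, on $[j,y]$. By Lemma 1, $F/\varphi=\pm(s-y)e^{\chi(s)}$ with $|\chi'|\le\alpha$. Thus
$$\Big|\frac F\varphi(j)\Big|\ge\Big|\frac F\varphi\Big(y-\frac1{2\alpha}\Big)\Big|\ge\frac c\alpha\Big|\frac F\varphi(q)\Big| . \tag{10}$$

Every $s_i\in S$ satisfies $|j-s_i|\ge d>1$, so $|q-s_i|\le3|j-s_i|$. Hence $|R(j)|\ge c|R(q)|$, and (4) and (5) give
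$$|\varphi(j)/\varphi(q)|\ge cH(d)e^{-Cd/\sigma}.$$
Combining this with (9) and (10), and using $H(d+1)\ge H(d)e^{-3d/\sigma}$, we obtain $H(d)^2e^{-Cd/\sigma}\le C\alpha$. By (6), this contradicts $d<D$ when $C_2$ is large.

By reflection, the corresponding statement holds for local minima.

**Step 3: the ends of a short segment need wide gaps.** Let a defect have upper end $j$, lower end $x$ and length $\ell$, and put $\delta=w_j-w_x$. We may assume $\ell\le D-2\sigma$, since otherwise there is nothing to prove.

Take $F$ and $S$ for the local maximum $j$; the set $S$ may be empty. By Step 2, the points of $S$ are farther than $D-1$ from $j$, and hence at least $\sigma$ from $x$.

Now let $\varphi$ be given by Lemma 2 for the set $S\cup\{j\}$ and the point $j$. Its coefficient $a$ at $j$ satisfies $0<a\le C$. By Lemma 1, $\varphi$ changes sign exactly on $S$. Therefore $\varphi(r)p_r(w_j-c_r)\ge0$ for every neuron $r\ne j$. Expanding $\varphi$ into its Gaussians and using $F=0$ on $S$, we get
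$$\sum_{r\ne j}\varphi(r)\,p_r\,(w_j-c_r)=-aF(j)=a\,e_j .$$

Keep only the term $r=x$. Each factor of $|R(x)|$ is at least $(1+\ell/\sigma)^{-1}\ge e^{-\ell/\sigma}$, so (4) gives
$$p_j(c_j-w_j)\ge\beta\,p_x(w_j-c_x),\qquad\beta=cH(\ell)e^{-C\ell/\sigma}.$$
By reflection, $p_x(w_x-c_x)\ge\beta\,p_j(c_j-w_x)$. Step 1 shows that $p_j,p_x>0$ and $c_x<w_x<w_j<c_j$. Chaining the two inequalities in either order yields
$$c_j-w_j\ge\beta^2\delta,\qquad w_x-c_x\ge\beta^2\delta. \tag{11}$$

**Step 4: one of these gaps is narrow.** Consider the maximal interval of neurons which contains the defect and has all its weights in $[w_x,w_j]$. By the definition of a defect, it is not the whole chain. Let $q$ be a neuron adjacent to it. Since (11) is symmetric, we may assume $w_q>w_j$ and $q>j$.

Step 2 gives $q-j>D$. In particular $\sigma\le D<N$, so $m=\lfloor1/\alpha\rfloor$ satisfies $m\le\sigma/2\le D/2$.

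Let $y$ be the zero of $W-t$ in $(q-1,q)$, and put $Q(s)=(W(s)-t)/(s-y)$. This function is positive on $[j,q]$. At most $8N/D$ of the zeros $s_i'$ lie to the left of $j$. So on $[q-m,q]$, formula (8) gives
$$(\ln Q)'\le\alpha+\frac{8N}{D}\cdot\frac2D\le C\alpha .$$
It follows that
$$g\le w_q-w_{q-1}\le\max\{Q(q-1),Q(q)\}\le C\,Q(q-m)\le C\,\frac{\delta+g}{m-1}.$$
Since $\alpha$ is small, $g\le C\alpha\delta$. But (11) gives $g\ge2\beta^2\delta$. Hence $\beta^2\le C\alpha$, and (6) proves Theorem 1. ∎

## Appendix C: construction of metastable states

**Lemma 3.** *Let $r_0<r_1<\dots$ be at least two neurons, and put*
$$G(s)=\sum_i a_ie^{\theta r_is},\qquad Z(s)=\sum_i b_ie^{\theta r_is},\qquad W=G/Z,$$
*with $b_i\ge0$ and $b_0>0$. Assume the following about the values of $W$ at the neurons.*

1. *If $b_i>0$, then $W(r_i)$ is strictly the nearest value to $v_i=a_i/b_i$.*
2. *If $b_i=0$, then either $a_i>0$ and $W(r_i)$ is the strict maximum, or $a_i<0$ and $W(r_i)$ is the strict minimum.*

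*Then some smooth positive density has an attracting stationary state in which $w_s<w_{s'}$ whenever $W(s)<W(s')$.*

*Proof.* Replace each vanishing $b_i$ by a small positive number. Its point $v_i$ then lies beyond the appropriate extreme weight, so condition 1 holds for all $i$. Each equation $W(s)=W(s')$ with $s\ne s'$ is a nontrivial linear condition on the $v_i$. A small perturbation therefore makes the weights distinct. An increasing affine map brings all the $v_i$ into $(0,1)$.

Around each $v_i$, inside the cell of $r_i$, place a narrow, smooth, symmetric bump of mass proportional to $b_ie^{r_i^2/\sigma^2}$. By (1), the weights $W(s)$ are stationary. Near this state the $p_r$ and $p_rc_r$ are constant, so the Jacobian of $V$ is $-\operatorname{diag}B(s)$. The field $V$ is linear in the density and continuously differentiable near this state. By the implicit function theorem, the attracting state survives the admixture of a little uniform density. ∎

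**One fold.** Number the neurons $0,\dots,n$, where $n=N-1$. Let $1\le x<n$ and $m=n-x$, and suppose that
$$m\ge1+\frac1{\theta x},\qquad e^{\theta x^2}\big(1-e^{-\theta m/3}\big)\ge1. \tag{12}$$
Use the centers $0,x,n$, with $Z=1$ and
$$W(s)=e^{\theta xs}\big(e^{\theta m(s-y)}-1\big).$$
Then $W(s+1)-W(s)$ has the sign of $s-y+\tau$, where
$$\tau=\frac1{\theta m}\ln\frac{e^{\theta n}-1}{e^{\theta x}-1}.$$
This is the mean of $(1-e^{-u})^{-1}$ over $[\theta x,\theta n]$, so $1<\tau\le1+1/(\theta x)$.

Choose $y\in(x+\tau-1,x+\tau)$ at distance at least $1/3$ from the integers. Then the weights decrease up to neuron $x$ and increase afterwards. Since $y<n$, we have $W(0)<0<W(n)$. By (12), $|W(s)|\ge1>|W(0)|$ for all neurons $s\ge x$. Hence $W(0)$ is strictly the nearest weight to $v_0=0$. Lemma 3 now gives an attracting state with one fold and a defect of length $x$.

*Proof of Theorem 2.* Put $z=x/\sigma\ge2$. The hypotheses force $m\ge\sigma\ge3$ and $1/(\theta x)\le\sigma/4$, which gives the first part of (12). Since $\theta m\le2$, we have $1-e^{-\theta m/3}\ge m/(3\sigma^2)$. Also $e^{\theta x^2}\ge e^{4z}\sigma^2/N$ and $N\le(z+2)m$. The product in (12) is therefore at least $e^{4z}/(3z+6)>1$. ∎

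*Second assertion of Corollary 1.* Take $x=1$. For $\theta\ge4\ln N/N$ and large $N$, we have $m\ge1+1/\theta$ and $e^{-\theta m/3}\le1-e^{-\theta}$. These inequalities give (12) and $\tau<4/3$. We may thus take $y=3/2$, which produces class B. ∎

**Many folds: proof of Theorem 3.** We build a zigzag of growing amplitude. All asymptotics are for $\sigma\to\infty$, uniformly in $N$. Put
$$z=\ell/\sigma,\qquad\lambda=\theta\ell,\qquad\eta=H(\ell)^2=e^{-\lambda\ell}.$$
Then $z\to\infty$, $\lambda\to0$ and $\sigma\eta\to0$.

Take $r_i=1+i\ell$ for $0\le i\le k$, and $r_{k+1}=N$. The numbers $\lambda_i=\theta(r_{i+1}-r_i)$ equal $\lambda$ for $i<k$, and $2/\sigma\le\lambda_k\le2\lambda$. For $1\le i\le k$, let $y_i$ be a half-integer nearest to $r_i+2/\lambda$. It lies in $(r_i,r_{i+1})$.

Set $a_0=b_{k+1}=0$, $a_1=-1$ and $b_0=1$. The other $a_i$ have sign $(-1)^i$, and the other $b_i$ are positive. For $1\le i\le k$, we specify them through two points:

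- the point $x_i$ at which terms $i$ and $i+1$ of $G$ have equal modulus, with $|x_i-y_i|\le1/\lambda$;
- the point $u_i$ at which terms $i-1$ and $i$ of $Z$ are equal, with $|u_i-r_i|\le5/\lambda$.

For $|s-r_i|\le5/\lambda$, the remaining terms decay geometrically. The ratio is $O(\eta)$ toward lower indices and $O(e^{-2z})$ toward higher ones, and there are no higher ones when $i=k$. Hence
$$G(s)=a_ie^{\theta r_is}\big[1-e^{\lambda_i(s-x_i)}+E(s)\big],\qquad Z(s)=b_ie^{\theta r_is}\big[1+e^{\lambda(u_i-s)}+\tilde E(s)\big], \tag{13}$$
where both errors are $o(\lambda_i/\lambda)$ and their derivatives are $o(\lambda_i)$.

We use the Poincaré–Miranda theorem (Miranda 1940): a continuous map from a $k$-dimensional box to $\mathbb R^k$ has a zero if each component has opposite signs on the corresponding pair of faces. Applied to the first bracket in (13), it gives points $x_i$ with $G(y_i)=0$ for all $i$. Necessarily $\lambda(x_i-y_i)=o(1)$. Then
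$$\frac{(\ln|W|)'(r_i)}{\lambda}=\frac1{1+e^{\lambda(r_i-u_i)}}-\frac{\lambda_i/\lambda}{e^{2\lambda_i/\lambda}-1}+o(1).$$
The subtracted fraction lies in $[0.03,0.5]$. The first fraction runs from below $0.01$ to above $0.99$ as $u_i$ crosses its range. A second application of the theorem gives points $u_i$ with $W'(r_i)=0$ for all $i$.

With $v_i=a_i/b_i$, the construction and (13) give these estimates:

- $|v_{i+1}/v_i|=e^{\lambda(u_{i+1}-x_i)}\ge c/\eta$ for $1\le i<k$;
- $c/z\le W(r_i)/v_i<1$ for $1\le i\le k$;
- $W(y_i\pm\frac12)$ have opposite signs and modulus at least $c|v_i|/\sigma$;
- $0<-W(r_0)\le C\eta|v_1|$, since term 1 of $G$ and term 0 of $Z$ dominate at $r_0$.

We verify the conditions of Lemma 3 by counting the zeros of $G-tZ$ with Lemma 1. Its coefficients are $b_l(v_l-t)$ for $0\le l\le k$, followed by $a_{k+1}$.

Let $1\le i\le k$. Since $\sigma\eta\to0$, for $|t|\le2|v_i|$ there is a zero in each of the $k-i$ links containing $y_{i+1},\dots,y_k$. For $t=2v_i$ the coefficients have $k-i$ sign changes, so there are no other zeros. For $t=W(r_i)$ they have $k-i+2$ sign changes, and the double zero at $r_i$ accounts for the rest. Both sums have the same sign near $-\infty$. So every neuron other than $r_i$ lies strictly on the same side of both levels, and $W(r_i)$ is strictly the nearest weight to $v_i$.

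For $i=0$, the levels $t=W(r_0)$ and $t=-W(r_0)$ give $k+1$ and $k$ sign changes. Both sums vanish in the links containing $y_1,\dots,y_k$, and the first also vanishes at $r_0$. There are no other zeros. Hence $|W(s)|>|W(r_0)|$ at every other neuron, as required for $v_0=0$.

Finally, let $t$ have the sign of $a_{k+1}$, with $|t|>|v_{k-1}|$. There is then one sign change, so $W$ takes the value $t$ at most once. The function $W$ has reached these levels at $y_k+\frac12\le N$, and it tends to infinity with this sign. So $W(N)$ is the strict extreme weight on that side.

Lemma 3 applies. The values $W(r_0),\dots,W(r_{k+1})$ alternately fall and rise, so the resulting state has at least $k$ folds. ∎

## Appendix D: proof of the explicit bounds

*Part 1 of Theorem 4.* Suppose a stationary state is not monotone. After reversal, its minimum precedes its maximum. Any descending link then lies before the maximum or after the minimum, and reversal combined with reflection exchanges these two cases. So we may assume that the first local maximum $j$ is not the global maximum.

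Let $q$ be the first neuron with $w_q>w_j$, and put $d=q-j$, so that $2\le d\le N-1$. In (8), the first zero $y$ lies in $(q-1,q)$, and all other zeros exceed $q$. Hence $Q(s)=(W(s)-t)/(s-y)$ satisfies $(\ln Q)'\le\theta(N-1)$ on $[j,q]$. Also $Q(j)<g/(2d-2)$. Since
$$g\le w_q-w_{q-1}\le\max\{Q(q-1),Q(q)\},$$
we obtain
$$\ln(2d-2)-\theta(N-1)d<0 .$$

The left side is concave in $d$. It is nonnegative at $d=N-1$ by hypothesis. It is nonnegative at $d=2$ because, for $N\ge9$,
$$\theta(N-1)\le\frac{\ln(2N-4)}{N-1}\le\frac{\ln2}{2}.$$
This is a contradiction.

*Part 2.* Put $n=N-1$ and $\kappa=\theta n^2\ge\ln N+7$. Take $m=\lceil2n/\kappa\rceil+1$ and $x=n-m\ge n/2$. The first part of (12) holds because $1/(\theta x)\le2n/\kappa$. Next, $\theta m\ge2/n$ gives $1-e^{-\theta m/3}\ge1/(3n)$. For $N\ge25$,
$$\theta x^2\ge\kappa(1-2m/n)\ge\kappa(1-4/n)-4\ge\ln(3n).$$
So the second part of (12) holds as well. ∎
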